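# Integer stochastic approximation and empty lattice polytopes

Claude

*Autonomous unpublished manuscript*

## 1. NOTATION AND STANDING ASSUMPTIONS

$K$ will be a known compact convex subset of $\mathbb R^p$ containing at least two integer points, and $S=K\cap\mathbb Z^p$. Observations can be made only at points of $S$. A *procedure* chooses observational points $X_1,X_2,\dots\in S$, each from the earlier observations and possibly at random. The history up to time $t$ is denoted by $\mathfrak F_t$, and $E_t$ stands for expectation given $\mathfrak F_{t-1}$ and $X_t$.

Call $V\subset S$ *free* if no integer point $x$ belongs to $\operatorname{conv}(V\setminus\{x\})$. Thus $V$ is the vertex set of a polytope that contains no further integer point. Put

$$h=h(K)=\max\{|V| : V\subset S \text{ is free}\}.$$

Two points congruent modulo 2 have an integer midpoint, so $2\le h\le 2^p$, however large $K$ is. We have $h=2^p$ whenever $K$ contains a unit cube with integer vertices.

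**The minimum problem.** At time $t$ there is an unknown convex function $f_t:K\to[0,1]$, which may depend on $\mathfrak F_{t-1}$. The observation at $X_t$ is a random convex function $\ell_t:K\to[0,1]$ such that

$$E_t\,\ell_t(x)\le f_t(x)\quad (x\in K),\qquad E_t\,\ell_t(X_t)=f_t(X_t). \tag{1}$$

This covers two usual ways of observing a value and a gradient.

(i) We get unbiased estimates $\xi_t$ and $Y_t$ of $f_t(X_t)$ and of a subgradient at $X_t$, and put $\ell_t(x)=\xi_t+Y_t^T(x-X_t)$. If the estimates are bounded, an affine change of scale brings $\ell_t$ into $[0,1]$.

(ii) We get the value $\xi_t$ and a subgradient $Y_t$, at $X_t$, of a random convex function $F_t:K\to[0,1]$ with $E_tF_t=f_t$. We put $\ell_t(x)=\max\{0,\xi_t+Y_t^T(x-X_t)\}$. No bound on $Y_t$ is needed here.

The aim is to keep small the regret

$$R_n=\max_{z\in S}R_n(z),\qquad R_n(z)=\sum_{t=1}^n\bigl(f_t(X_t)-f_t(z)\bigr).$$

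If all $f_t$ equal one function $f$, we also want to find its minimum point $\theta^*$ in $S$. We say that $f$ has *gap* $\Delta>0$ if $f(z)\ge f(\theta^*)+\Delta$ for all other $z\in S$.

**The root problem.** There is an unknown $M:S\to\mathbb R^p$, and we observe $Y_t$ with $E_tY_t=M(X_t)$. For an unknown $\theta\in K$ and a known $\gamma\in(0,1]$, we assume

$$M(z)^T(z-\theta)\ge\gamma\qquad(z\in S). \tag{2}$$

In particular, $\theta\notin S$. For $x\in K$ and $U=Y_t^T(x-X_t)$, we assume

$$E_t\,e^{sU}\le 1+sE_tU+s^2\qquad(|s|\le1). \tag{3}$$

This holds if $|U|\le 1$, and also, after a change of scale, for normal errors. The aim is to enclose $\theta$ in a convex set without integer points. For $p=1$ this means finding the two successive integers between which $\theta$ lies.

We shall show that $h$ measures the difficulty of the minimum problem on every $K$.

- For a known and sufficiently small gap $\Delta$, the best exponential rate of the error probability is $\Delta^2/h$, up to absolute constants (Theorems 2 and 4).
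- For large $n$, the minimax regret is $\sqrt{hn}$, up to a factor of order $\sqrt{p\log(4pn)}$ that does not depend on $K$ (Theorems 1 and 4).
- The same device solves the root problem, with error probability at most $|S|\exp(-n\gamma^2/16h)$. The factor $2^p$ in the exponent cannot be avoided in general, apart from powers of $p$ (Theorems 3 and 5).
- If only values are observed, then on some $K$ the number $2^p$ must be replaced by at least $3^p$, again apart from powers of $p$ (Theorem 6).

## 2. KNOWN PROCEDURES

We recall the closest earlier approaches and say what is taken from them.

**Interpolation and rounding.** Dupač and Herkenrath [9] apply the Robbins-Monro procedure to the interpolated regression function. On the line, they may observe at one of two neighbouring integers, drawn so that the mean is the current iterate. They single out error probabilities as a criterion and report an exponential bound for this case.

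In the plane, their procedure finds the integer minimum point of $|M|$ provided it is a vertex of the unit square containing the root. Their sufficient condition for this restricts the eigenvalue ratio of the linear part of $M$ to less than $1+\sqrt2$. Its validity in higher dimensions is conjectured there. We need neither such a restriction nor the conjecture. Our targets are those of Section 1, which differ from the minimum of $|M|$ in general.

Interpolation also works, at a cost polynomial in $p$, for the special class of $L^\natural$-convex functions; see Zhang, Zheng and Lavaei [15]. For a general convex function it may destroy convexity.

**Cutting planes.** For a fixed convex function with exact values and subgradients, $O(2^p\log|S|)$ observations suffice, and the factor $2^p$ is necessary; see Basu and Oertel [4] and the survey [2]. Inexact observations are treated in [3]. The underlying fact is Doignon's theorem [8]: if finitely many convex sets have no common integer point, then some $2^p$ of them have none. Hoffman [11] related such Helly numbers to free sets. Paat, Schlöter and Speakman [14] construct, in the plane and without noise, a polygon bounded by gradient cuts and having no interior integer point.

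Errors can be reduced by repeating each observation of a cutting-plane method. The resulting exponent then depends on the number of cuts, and nothing follows for functions that change with time.

**Bandit procedures.** Treating the points of $S$ as unrelated gives regret $O(\sqrt{n|S|\log|S|})$; see Auer et al. [1]. Bubeck, Eldan and Lee [5] exploit convexity by combining exponential weights with a Markov kernel, but they need observations at non-integer points.

Remarks. We use exponential weights as in [1], a kernel as in [5], and the biased importance weights analysed by Neu [13]. The final estimate is the most frequent observational point, as in Derman [7].

The new ingredient is the kernel. It splits any distribution on $S$ into at most $h$ parts whose *means are integer points* (Lemma 3). In the language of Elton and Hill [10], this is a fusion of the distribution. Jensen's inequality then applies without any rounding error.

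The base 3 of Theorem 6 already occurs in a lower bound of Chirkov et al. [6], for noiseless comparisons within the larger class of conic functions.

## 3. TWO PROCEDURES IN ARBITRARY DIMENSION

Two lemmas on integer points will be needed; their proofs are deferred to Section 5.

Let $w$ be a probability distribution on $S$. By Lemma 3 there are a free set $V$ and probability distributions $\lambda(\cdot\mid z)$ on $V$, $z\in S$, such that for all $c\in V$

$$\pi(c):=\sum_z w(z)\lambda(c\mid z)>0,\qquad \sum_z w(z)\lambda(c\mid z)(z-c)=0. \tag{4}$$

We call $(V,\lambda,\pi)$ a *rounding* of $w$, and fix a measurable way of choosing it. For $p=1$, the set $V$ consists of one integer or two successive ones, and $\pi$ has the same mean as $w$. So $\pi$ is then the randomization used in [9].

Call $A\subset S$ an *$\varepsilon$-net* if it meets $(1-\varepsilon)z+\varepsilon K$ for every $z\in S$. A point $y$ of this intersection satisfies

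$$f(y)\le f(z)+\varepsilon\quad\text{for every convex } f:K\to[0,1]. \tag{5}$$

By Lemma 4 there is an $\varepsilon$-net with at most $(4p/\varepsilon)^{2p}$ points.

**Procedure I (the minimum problem).** Choose a nonempty $A\subset S$ and $0<\eta\le\frac12$. Let $w_1$ be uniform on $A$. At time $t$, take a rounding $(V_t,\lambda_t,\pi_t)$ of $w_t$, draw $X_t$ from $\pi_t$, and observe $\ell_t$. For $z\in A$ put

$$\hat\ell_t(z)=\frac{\lambda_t(X_t\mid z)\,\ell_t(z)}{\pi_t(X_t)+\eta},\qquad w_{t+1}(z)\propto w_t(z)\,e^{-\eta\hat\ell_t(z)} .$$

Let $\theta_n$ be any most frequent value among $X_1,\dots,X_n$.

**Theorem 1.** *Assume (1). Given $n$, put $L=\min\{\log|S|,\ 2p\log(4pn)\}$. Use Procedure I with a $(1/n)$-net $A$ such that $\log|A|\le L$, and with $\eta=\min\{\frac12,\sqrt{L/(hn)}\}$. Then*

$$ER_n\le 7\sqrt{hLn}+1 .$$

*Moreover, for $0<\alpha<1$, with probability at least $1-\alpha$,*

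$$R_n\le\Bigl(7+\frac{3\log(1/\alpha)}{L}\Bigr)\sqrt{hLn}+1 .$$

**Theorem 2.** *Assume (1), and let all $f_t$ equal a function $f$ with gap $\Delta$. Use Procedure I with $\eta=\Delta/(12h)$ and with the $(\Delta/2)$-net of Lemma 4. Then, for all $n$,*

$$P(\theta_n\ne\theta^*)\le\Bigl(\frac{8p}{\Delta}\Bigr)^{p}\exp\Bigl(-\frac{n\Delta^2}{144\,h}\Bigr).$$

**Procedure II (the root problem).** Put $\eta=\gamma/4$ and let $w_1$ be uniform on $S$. At time $t$, take a rounding $(V_t,\lambda_t,\pi_t)$ of $w_t$, draw $X_t$ uniformly from $V_t$, and observe $Y_t$. For $z\in S$ put

$$b_t(z)=\frac{|V_t|}{h}\,\lambda_t(X_t\mid z),\qquad w_{t+1}(z)\propto w_t(z)\exp\bigl(-\eta\, b_t(z)\,Y_t^T(z-X_t)\bigr).$$

Define

$$G_n(z)=\sum_{t=1}^n b_t(z)Y_t,\qquad Q_n=\{x\in K: G_n(z)^T(x-z)<0\ \text{ for all } z\in S\}.$$

**Theorem 3.** *The set $Q_n$ is convex and contains no integer point. Under (2) and (3), for all $n$,*

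$$P(\theta\notin Q_n)\le|S|\exp\Bigl(-\frac{n\gamma^2}{16\,h}\Bigr).$$

In all three theorems, $h$ may be replaced throughout by any larger number, such as $2^p$. We begin the proofs with a lemma.

**Lemma 1.** *Under (1), Procedure I satisfies, for every $z\in A$ and every $n$,*

$$E\exp\bigl(\eta R_n(z)/3\bigr)\le|A|^{1/3}\exp(\eta^2hn).$$

*Proof of Lemma 1.* Write $\langle w,g\rangle=\sum_y w(y)g(y)$, and put $\kappa_t=\eta/(\pi_t(X_t)+\eta)$. Then $0\le\kappa_t\le1$ and

$$E(\kappa_t\mid\mathfrak F_{t-1})=\sum_{c\in V_t}\frac{\eta\,\pi_t(c)}{\pi_t(c)+\eta}\le\eta h. \tag{6}$$

By (4), the probability distribution $w_t(\cdot)\lambda_t(X_t\mid\cdot)/\pi_t(X_t)$ has mean $X_t$. As $\ell_t$ is convex, Jensen's inequality gives

$$\langle w_t,\hat\ell_t\rangle\ge(1-\kappa_t)\,\ell_t(X_t)\ge\ell_t(X_t)-\kappa_t .$$

Since $\lambda_t\le1$ and $0\le\ell_t\le1$, we also have

$$\eta\,\langle w_t,\hat\ell_t^{\,2}\rangle\le\frac{\eta\,\pi_t(X_t)}{(\pi_t(X_t)+\eta)^2}\le\kappa_t .$$

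Using $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we obtain

$$\frac1{|A|}\exp\Bigl(-\eta\sum_{t=1}^n\hat\ell_t(z)\Bigr)\le\prod_{t=1}^n\langle w_t,e^{-\eta\hat\ell_t}\rangle\le\exp\Bigl(-\eta\sum_{t=1}^n\ell_t(X_t)+\tfrac32\eta\sum_{t=1}^n\kappa_t\Bigr).$$

Hence $\eta R_n(z)\le\log|A|+T_1+T_2+T_3$, where

$$T_1=\eta\sum_t\bigl(f_t(X_t)-\ell_t(X_t)\bigr),\qquad T_2=\eta\sum_t\bigl(\hat\ell_t(z)-f_t(z)\bigr),\qquad T_3=\tfrac32\eta\sum_t\kappa_t .$$

By (1) and Hoeffding's lemma, $Ee^{T_1}\le\exp(\eta^2n/8)$.

For $T_2$, put $u=\lambda_t(X_t\mid z)\ell_t(z)\in[0,1]$ and $s=\eta u/\pi_t(X_t)$. Then $\eta\hat\ell_t(z)\le s/(1+s)\le\log(1+s)$. By (1),

$$E\bigl(e^{\eta\hat\ell_t(z)}\mid\mathfrak F_{t-1}\bigr)\le1+\eta\sum_{c\in V_t}\lambda_t(c\mid z)f_t(z)\le e^{\eta f_t(z)},$$

so that $Ee^{T_2}\le1$.

For $T_3$, note that $e^{3v/2}\le1+\frac94v$ on $[0,\frac12]$. Taking $v=\eta\kappa_t$ and using (6), we get $Ee^{T_3}\le\exp(\frac94\eta^2hn)$.

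The assertion now follows from Hölder's inequality with three exponents equal to 3. ∎

*Proof of Theorem 1.* If $\sqrt{L/(hn)}>\frac12$, then $R_n\le n\le2\sqrt{hLn}$ and there is nothing to prove. Otherwise let $R_n'=\max_{z\in A}R_n(z)$. By (5), $R_n\le R_n'+1$. Summing Lemma 1 over $A$ gives

$$E\exp(\eta R_n'/3)\le\exp\bigl(\tfrac43L+\eta^2hn\bigr)=\exp\bigl(\tfrac73L\bigr).$$

Since $L/\eta=\sqrt{hLn}$, the two assertions follow from the inequalities of Jensen and Markov, respectively. ∎

*Proof of Theorem 2.* By (5), some $y\in A$ has $f(y)\le f(\theta^*)+\Delta/2$. The gap forces $y=\theta^*$, so $\theta^*\in A$.

If $\theta_n\ne\theta^*$, then at least $n/2$ of the points $X_t$ differ from $\theta^*$, and so $R_n(\theta^*)\ge n\Delta/2$. By Lemma 1, the probability of this is at most

$$|A|^{1/3}\exp\bigl(\eta^2hn-\eta n\Delta/6\bigr)=|A|^{1/3}\exp\bigl(-n\Delta^2/(144h)\bigr).$$

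Finally, $|A|\le(8p/\Delta)^{2p}$. ∎

*Proof of Theorem 3.* Convexity is clear, and each $z\in S$ violates its own inequality in the definition of $Q_n$.

Fix $z\in S$ and $x\in K$. Apply (3) with $s=\pm\eta b_t(z)$ and average over $X_t$. Since $|V_t|\le h$ and $\sum_c\lambda_t(c\mid z)^2\le1$, we get

$$E\bigl(e^{\pm\eta b_t(z)Y_t^T(x-X_t)}\mid\mathfrak F_{t-1}\bigr)\le1\pm\frac\eta h\sum_{c\in V_t}\lambda_t(c\mid z)\,M(c)^T(x-c)+\frac{\eta^2}h. \tag{7}$$

Put $H_z(x)=\eta\sum_{t\le n}b_t(z)Y_t^T(x-X_t)$. With $x=\theta$ and the plus sign, (7) and (2) give

$$E\sum_z e^{H_z(\theta)}\le|S|\exp\bigl(n(\eta^2-\eta\gamma)/h\bigr).$$

Next take $x=z$ and the minus sign in (7), and average over $z$ with weights $w_t(z)$. The middle term vanishes by (4), whatever $M$ is. So the expected sum of the unnormalized weights grows by a factor at most $1+\eta^2/h$ in each step, and

$$E\sum_z e^{-H_z(z)}\le|S|\exp(n\eta^2/h).$$

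Now $H_z(\theta)-H_z(z)=\eta\,G_n(z)^T(\theta-z)$. If $\theta\notin Q_n$, this is nonnegative for some $z$. By the Cauchy-Schwarz inequality,

$$P(\theta\notin Q_n)\le E\sum_z e^{(H_z(\theta)-H_z(z))/2}\le|S|\exp\Bigl(\frac{n(2\eta^2-\eta\gamma)}{2h}\Bigr).$$

It remains to insert $\eta=\gamma/4$. ∎

**Remark 1.** Almost sure convergence does not require knowledge of $\Delta$. Let $f_t=f$ have a unique minimum point in $S$. Restart Procedure I on successive blocks of lengths $2,4,8,\dots$, with the parameters of Theorem 1. Taking $\alpha=2^{-k}$ on the $k$th block, the Borel-Cantelli lemma gives $R_n=o(n)$ almost surely. Hence $P(\theta_n=\theta^*\text{ eventually})=1$.

**Remark 2.** By Doignon's theorem, $2^p$ of the inequalities defining $Q_n$ already exclude all points of $S$.

For $p\ge2$, a unit cube containing $\theta$ cannot in general be found under (2). Take a segment in $K$ that avoids $\mathbb Z^p$ and meets the interiors of two unit cubes. Let $M(z)$ be a small multiple of the vector pointing to $z$ from the nearest point of the segment. Then (2) holds, with one $\gamma>0$, for every $\theta$ on the segment.

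**Remark 3.** Let $S$ be any finite subset of $\mathbb R^p$, for instance a non-equidistant grid, and let $K=\operatorname{conv}S$. Read "point of $S$" for "integer point". Then Theorems 1–3 hold with the same proofs if we take $A=S$ and $L=\log|S|$, and use the factor $|S|^{1/3}$ in Theorem 2. So does Theorem 4 below, after scaling $S$ so that all distances are at least 1.

**Remark 4.** Both procedures take one observation per step, but neither is memoryless in the sense of [9]. They keep weights on $A$ or on $S$ and solve a linear programme in each step. Our results concern the number of observations, not the amount of computation.

## 4. LOWER BOUNDS

In this section the observations at a given point are independent and identically distributed, and $f_t=f$. The procedure may know $n$, and $\Delta$ or $\gamma$, in advance.

**Theorem 4.** *For every $K$ there is a $\Delta_0>0$ with the following property. For $0<\Delta\le\Delta_0$, every $n$, and every procedure with an estimate $\theta_n$, there are a function $f$ with gap $\Delta$ and observations of type (i), with exact subgradients, such that*

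$$P(\theta_n\ne\theta^*)\ge\frac14\exp\Bigl(-\frac{86\,n\Delta^2}{h}\Bigr).$$

*If $n\ge h/(86\Delta_0^2)$, every procedure has $ER_n\ge\sqrt{hn}/202$ for some problem of this kind. For $K=[0,1]^p$ one may take $\Delta_0=1/(16(p+1))$.*

**Theorem 5.** *Let $K=[-\frac1{2p},1+\frac1{2p}]^p$ and $0<\gamma\le1/(4(p+1))$. For every procedure that returns, after $n$ observations, a convex set $Q$ without integer points, there is a root problem satisfying (2) and (3) with*

$$P(\theta\notin Q)\ge\frac14\exp\Bigl(-\frac{12(p+1)^2\,n\gamma^2}{2^p}\Bigr).$$

**Theorem 6.** *For every $p$ there is a $K\subset\mathbb R^p$ with the following property. Suppose that in (ii) only the values $F_t(X_t)$ are observed, and let $0<\Delta\le1/(2(p+1)^2)$. For every $n$ and every procedure with an estimate $\theta_n$, there is a problem with gap $\Delta$ such that*

$$P(\theta_n\ne\theta^*)\ge\frac14\exp\Bigl(-\frac{4(p+1)^5\,n\Delta^2}{3^p}\Bigr).$$

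*If $n\ge3^p$, every such procedure has $ER_n\ge\frac1{44}\sqrt{3^pn/(p+1)^5}$ for some problem.*

Theorems 1 and 2 apply to the problems of Theorem 6 as soon as subgradients are observed too. Thus gradients can save a factor exponential in $p$. Without the integer constraint they save at most a factor polynomial in $p$ and $\log n$ in the minimax regret [5].

All three proofs use the following standard lemma.

**Lemma 2.** *Consider a model $P_0$ and models $P_v$, $v\in W\subset S$. Suppose the law of an observation under $P_v$ differs from that under $P_0$ only at the point $v$. Suppose that there the Kullback-Leibler divergence, with the $P_0$-law as first argument, is at most $d$. If no decision is correct for both $P_0$ and a $P_v$, then every procedure with $n$ observations errs in one of the models with probability at least $\frac14\exp(-nd/|W|)$.*

*Proof of Lemma 2.* Under $P_0$, some $v\in W$ is observed at most $n/|W|$ times in expectation. By the chain rule, the laws of the whole experiment satisfy $D(P_0\|P_v)\le nd/|W|$. The Bretagnolle-Huber inequality [12, Theorem 14.2] states that $P_0(B)+P_v(B^c)\ge\frac12e^{-D(P_0\|P_v)}$ for every event $B$. Take for $B$ the event that the decision is wrong for $P_0$. ∎

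*Proof of Theorem 4.* Let $V$ be free, with $|V|=h$. For $v\in V$ choose an affine function $e_v$ that vanishes at $v$ and is negative on the rest of $V$. The distance $\varrho(x)$ from $x$ to $\operatorname{conv}V$ is convex, and positive on $S\setminus V$. Put

$$\phi(x)=2|x|^2+\max_{v\in V}\bigl(Be_v(x)-2|v|^2\bigr)+B'\varrho(x).$$

For large $B$ we have $\phi=0$ on $V$. For large $B'$ we then have $\phi\ge0$ on $S$.

Since $\phi(x)-2|x|^2$ is convex, each $s\in S$ has an affine function $a_s$ with $a_s(s)=\phi(s)$ and $a_s(x)\le\phi(x)-2|x-s|^2$. In particular, $a_s\le\phi-2$ on $S\setminus\{s\}$. Choose $\Delta_0$ so that

$$\Delta_0\bigl(|a_s(x)|+2\bigr)\le\tfrac18\qquad(s\in S,\ x\in K).$$

For the unit cube we may use $\phi(x)=2\sum_i x_i(x_i-1)$ instead. Then $|a_s|\le2p$, which gives the stated $\Delta_0$.

For $b:S\to[0,2]$ define

$$f^b=\tfrac12+\Delta\max_{s\in S}\bigl(a_s-b(s)\bigr).$$

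This is convex, with values in $[\frac38,\frac58]$ on $K$. At $s\in S$ the maximum is attained by the term with index $s$. So $f^b(s)=\frac12+\Delta(\phi(s)-b(s))$, and $\Delta\nabla a_s$ is a subgradient at $s$ that does not depend on $b$.

Let the observation at $s$ be $\ell(x)=\xi+\Delta(a_s(x)-a_s(s))$, where $\xi\in\{\frac14,\frac34\}$ has mean $f^b(s)$. It takes values in $[0,1]$ and satisfies (1).

Fix $v_0\in V$. In the model $P_0$, let $b(v_0)=1$ and $b=0$ elsewhere. In $P_v$, $v\in V\setminus\{v_0\}$, change $b(v)$ to 2. The minimum points are $v_0$ and $v$, respectively, each with gap $\Delta$. The observations differ only at $v$, where $P(\xi=\frac34)$ is $\frac12$ or $\frac12-4\Delta$. As $\Delta\le\frac1{16}$, the divergence is

$$-\tfrac12\log(1-64\Delta^2)\le43\Delta^2 .$$

Lemma 2 and $h-1\ge h/2$ give the first assertion.

For the second, take $\Delta^2=h/(86n)$ and let $\theta_n$ be a most frequent observational point. In one of the models $\theta_n\ne\theta^*$ with probability at least $1/(4e)$, and then $R_n\ge n\Delta/2$. Since $R_n\ge0$ always, $ER_n\ge n\Delta/(8e)\ge\sqrt{hn}/202$. ∎

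*Proof of Theorem 5.* Here $S=\{0,1\}^p$. Let $\theta^0$ be the centre of $K$. For $v\in S$ put $s_v=2(v-\theta^0)$ and $\theta^{(v)}=v+s_v/(2p)\in K$. The point $v$ lies between $\theta^0$ and $\theta^{(v)}$, so $Q$ cannot contain both.

For $u\ne v$ in $S$ we have $s_u^Ts_v\le p-2$. Hence

$$s_u^T(u-\theta^0)=\frac p2,\qquad s_u^T(u-\theta^{(v)})\ge\frac p2-\Bigl(1+\frac1p\Bigr)\frac{p-2}2\ge\frac12,\qquad -s_v^T(v-\theta^{(v)})=\frac12 .$$

At $u\in S$ let $Y=\xi s_u/(p+1)$ with $\xi=\pm1$. Then $|Y^T(x-u)|\le1$ on $K$, so (3) holds. Put $\beta=2(p+1)\gamma\le\frac12$. In $P_0$ let $E\xi=\beta$ at all points. In $P_v$ change this to $-\beta$ at $v$.

Then (2) holds with $\theta=\theta^0$ and $\theta=\theta^{(v)}$, respectively. The divergence at $v$ is $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$, and Lemma 2 applies with $W=S$. ∎

*Proof of Theorem 6.* Choose $k\in\{1,\dots,p\}$ with $\binom pk2^k\ge3^p/(p+1)$. Write $|x|_1=\sum_i|x_i|$ and put

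$$K=\{x\in[-1,1]^p:|x|_1\le k\},\qquad W=\{z\in S:|z|_1=k\}.$$

Let $\varphi$ be the piecewise linear function with $\varphi(j)=1/(k+1-j)$ for $j=0,\dots,k$. It is convex and increasing. So $g(x)=\varphi(|x|_1)$ is convex, takes values in $[0,1]$, and equals 1 on $W$.

We show that the value of $g$ at any one $z\in W$ can be lowered to 0 without changing its other values on $S$. For this we find, for each $y\in S\setminus\{z\}$, an affine $a_y$ with

$$a_y\le g\ \text{ on }K,\qquad a_y(y)=g(y),\qquad a_y(z)\le0. \tag{8}$$

First suppose $y_i\in\{0,z_i\}$ for all $i$. Then $j=|y|_1<k$. The vector $u=2y-z$ has coordinates in $\{-1,0,1\}$, and $u^Ty=j$, $u^Tz=2j-k$. Since $\varphi(j+1)-\varphi(j)=\varphi(j)/(k-j)$ and $u^Tx\le|x|_1$, the function

$$a_y(x)=\varphi(j)+\frac{\varphi(j)}{k-j}\,(u^Tx-j)$$

satisfies (8).

Otherwise there is an $i$ with $y_i=\pm1$ and $y_iz_i\le0$. Take an affine function supporting $g$ at $y$ and add $y_ix_i-1$ to it. The added term is nonpositive on $K$, vanishes at $y$, and is at most $-1$ at $z$. Thus (8) holds again.

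Put $g_z=\max\{0,\max_y a_y\}$. It is convex with values in $[0,1]$. It equals $g$ on $S\setminus\{z\}$, and $g_z(z)=0$.

Let $\beta=k(k+1)\Delta\le\frac12$. In $P_0$, let $F_t$ be the function $g$, the constant 1, or the constant 0, with probabilities $\beta$, $\frac12$, $\frac12-\beta$. In $P_z$ replace $g$ by $g_z$. The mean functions have minimum points $0$ and $z$, respectively, each with gap $\Delta$.

The observed values differ in law only at $z$. There they are Bernoulli variables with means $\frac12+\beta$ and $\frac12$, whose divergence is at most $4\beta^2\le4(p+1)^4\Delta^2$. Lemma 2 gives the first assertion. The second follows as in Theorem 4, with $\Delta^2=3^p/(4(p+1)^5n)$. ∎

## 5. ROUNDINGS AND NETS ON INTEGER POINTS

**Lemma 3.** *Every probability distribution $w$ on $S$ has a rounding (4) with a free set $V$.*

**Lemma 4.** *For $0<\varepsilon\le1$ there is an $\varepsilon$-net $A\subset S$ with $|A|\le(4p/\varepsilon)^{2p}$.*

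*Proof of Lemma 3.* Consider all nonnegative functions $m$ on $S\times S$ such that

$$\sum_c m(z,c)=w(z)\quad(z\in S),\qquad\sum_z m(z,c)(z-c)=0\quad(c\in S).$$

They form a compact set, which is nonempty because $m$ may be concentrated on the diagonal. Choose $m$ minimizing $\sum_{z,c}m(z,c)|c|^2$. Put $\pi(c)=\sum_zm(z,c)$ and $V=\{c:\pi(c)>0\}$.

Suppose $V$ is not free. Then some integer point $x$ is a convex combination $\sum_c\beta_c\,c$ of points $c\in V\setminus\{x\}$, and $x\in S$ by convexity of $K$. For a small $\delta>0$, and for all such $c$ and all $z$, move the mass $\delta\beta_c\,m(z,c)/\pi(c)$ from $(z,c)$ to $(z,x)$.

The first constraints are unaffected. The second constraint at each such $c$ is only multiplied by a positive number. At $x$, its left side changes by $\delta\sum_c\beta_c(c-x)=0$. But the objective decreases by

$$\delta\Bigl(\sum_c\beta_c|c|^2-|x|^2\Bigr)=\delta\sum_c\beta_c|c-x|^2>0,$$

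a contradiction. So $V$ is free. Put $\lambda(c\mid z)=m(z,c)/w(z)$, with an arbitrary choice where $w(z)=0$. ∎

*Proof of Lemma 4.* Let $q=\lceil p/\varepsilon\rceil$. Split $S$ into at most $q^p$ classes modulo $q$. In a class $T$ of affine dimension $k$, choose $v_0,\dots,v_k\in T$ spanning a simplex of largest $k$-dimensional volume.

Every $z\in T$ can be written as $z=\sum_i\alpha_iv_i$ with $\sum_i\alpha_i=1$. Here $|\alpha_i|\le1$, because replacing $v_i$ by $z$ multiplies the volume by $|\alpha_i|$. Put

$$\beta_i=\frac{\lceil q(1-\varepsilon)\alpha_i\rceil}{q}\quad(1\le i\le k),\qquad\beta_0=1-\sum_{i=1}^k\beta_i,\qquad y=\sum_{i=0}^k\beta_iv_i .$$

Then $y=v_0+\sum_{i\ge1}\beta_i(v_i-v_0)$ is an integer point, since $v_i-v_0\in q\mathbb Z^p$.

The numbers $\beta_i-(1-\varepsilon)\alpha_i$, $0\le i\le k$, add up to $\varepsilon$. For $i\ge1$ they lie in $[0,1/q)$, so the one with $i=0$ is at least $\varepsilon-k/q\ge0$. Hence $y\in(1-\varepsilon)z+\varepsilon K$, and in particular $y\in S$.

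Let $A$ be the set of all points $y$ so obtained. Each $\beta_i$ with $i\ge1$ takes at most $2q+1$ values. As $q\le2p/\varepsilon$, we get $|A|\le q^p(2q+1)^p\le(4p/\varepsilon)^{2p}$. ∎

We do not know whether the factor $\sqrt L$ can be removed from Theorem 1. Nor have we proved an upper bound matching Theorem 6.

**Conjecture.** *If only values are observed in (ii), expected regret at most $(p\log 2n)^{C}\cdot C\sqrt{3^pn}$ can be attained on every $K\subset\mathbb R^p$, with an absolute constant $C$.*

#### Summary

A convex function with values in $[0,1]$ and its subgradient are observable, with errors as in (1), only at the integer points of a compact convex set $K\subset\mathbb R^p$. Let $h\le2^p$ be the largest number of vertices of an empty lattice polytope in $K$. For a known and sufficiently small gap $\Delta$, the best error exponent for finding the integer minimum point is $\Delta^2/h$, up to absolute constants. For large $n$ the minimax regret is $\sqrt{hn}$, up to a factor of order $\sqrt{p\log(4pn)}$, even if the function changes with time. The same method encloses a non-integer root in a convex set without integer points, with exponentially small error probability, under a sign condition with known margin and an exponential moment condition. With values alone, $2^p$ must be replaced on some $K$ by at least $3^p$, apart from powers of $p$.
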